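\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newcommand{\h}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf x}

\title[Source conditions beyond a fixed marginal]{Kernel regression and source conditions:\\ beyond a fixed marginal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A source condition measures the regularity of a regression function relative to the input marginal. We ask which functions satisfy a source condition of order $r$ for at least one marginal. For $r\le 1/2$ and every bounded kernel, they form a Banach space, which we describe up to absolute constants without reference to any marginal. For the Sobolev kernel of order $s$ and $r<1/2$, membership amounts to $s(1+2r)$ derivatives in $L^{2/(1+2r)}$, up to the fine index; yet the space is neither a Besov nor a Triebel--Lizorkin space. For the usual positive universal kernels, orders above $1/2$ give no further smoothness and constrain a sign pattern instead. We also obtain the minimax rate over the union of all Sobolev source classes, which saturates at $r=1/2$.
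\end{abstract}

\maketitle

\section{Introduction and motivation}

\subsection{Kernel regression and source conditions}

Let $k$ be a bounded kernel on $\X$, with reproducing kernel Hilbert space $\h$ and feature map $\Phi$. A marginal $\nu$ on $\X$ determines the covariance operator $B_\nu=\int\Phi\otimes\Phi\,d\nu$ and the source classes
\[
\Omega(\nu,r,R):=\{B_\nu^rh:\ \|h\|_\h\le R\},\qquad r,R>0 .
\]
If the eigenvalues of $B_\nu$ decay like $j^{-b}$, the minimax squared $L^2(\nu)$ error over this class, from $n$ observations with noise level $\sigma$, has order
\begin{equation}\label{eq:classical}
R^2\Big(\frac{\sigma^2}{R^2n}\Big)^{\frac{2r+1}{2r+1+1/b}} ;
\end{equation}
see \cite{CD,BM}. Blanchard and M\"ucke \cite{BM} extended this result to irregular spectra. Their aim was a distribution-free theory, in which $\nu$ may be singular and may change its structure from one scale to the next.

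However, the hypothesis on the target is itself written in terms of $\nu$. Once $\nu$ is arbitrary, it is no longer clear what is being assumed about the function. Requiring the condition for \emph{every} marginal typically leaves only the zero function (Proposition~\ref{prop:all}). The set of targets that the theory covers is therefore
\[
\U_r:=\bigcup_{\nu}\bigcup_{R>0}\Omega(\nu,r,R),\qquad
|f|_r:=\inf\{R:\ f\in\Omega(\nu,r,R)\text{ for some }\nu\}.
\]
We ask what this set is, and whether membership in it is a smoothness property.

\subsection{Source conditions for a fixed marginal}

For a given $\nu$, ranges of powers of the kernel operator are interpolation spaces of Hilbert couples \cite{SS}. For the Sobolev kernel of order $s$ on the torus and uniform $\nu$, the class $\Omega(\nu,r,R)$ is a ball of $H^{s(1+2r)}$. Recent work relates such scales to superconvergence of kernel interpolation \cite{KSW,WS}. Math\'e and Hofmann \cite{MH} show that every element satisfies some source condition for a fixed injective operator, if the power is replaced by a free index function. We fix the power and let the operator vary.

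\subsection{Varying the marginal}

To our knowledge, $\U_r$ has been identified only for $r=1/2$. It is then the variation space $\V$ of the functions $\int\Phi\,dm$, with $m$ a finite signed measure. This is in essence Elfving's theorem on optimal designs \cite{Elf}; see \cite{SP} for a regularized version and \cite{EMW} for the analogous fact on Barron spaces. Real interpolation spaces between $\h$ and $\V$ are familiar from greedy approximation \cite{BCDD}. They describe approximation one scale at a time, whereas a source condition needs a single marginal that serves all scales.

\subsection{Contributions: beyond a fixed marginal}

\begin{itemize}
\item For every bounded kernel and $r\le1/2$, we give a formula for $|f|_r$, exact up to absolute constants, in which no marginal appears.
\item For Sobolev kernels and $r<1/2$, freeing the marginal leaves the number of derivatives unchanged and lowers their integrability from $2$ to $2/(1+2r)$. The resulting space lies outside the classical scales.
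\item For positive universal kernels and $r>1/2$, the set $\U_r$ is not a vector space, and its differences fill $\V$. The additional requirement concerns the sign of the representing measure.
\item Over the union of the Sobolev source classes, the minimax rate is \eqref{eq:classical} with $b-1$ in place of $b$ and $\min(r,1/2)$ in place of $r$.
\end{itemize}

Several tools are borrowed. Our formula is a version of the $\pm$ interpolation method of Peetre and Gustavsson \cite{Pee,GP}. The use of Grothendieck's theorem to pass to a Hilbert couple goes back to Ovchinnikov \cite{Ovc}; here the measure it produces is the marginal. The stopping time argument in Section~\ref{sec:sobolev} follows Frazier and Jawerth \cite{FJ}. The exchange argument in Section~\ref{sec:rate} comes from optimal design \cite{KW,MSTX}.

\section{Setting}

As in \cite{BM}, $\X$ is a standard Borel space, $k$ is measurable and bounded, and $\h$ is separable. We normalize so that $k(x,x)\le1$. A marginal is any probability measure on $\X$, and nothing is assumed about eigenvalues. Since $\|B_\nu\|\le1$, the classes $\Omega(\nu,r,R)$ decrease in $r$. Throughout,
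\[
q:=\frac{2}{1+2r},\qquad\text{so that}\quad rq=1-\frac q2 .
\]

(1) Variation space: For a finite signed measure $m$ with total variation norm $\|m\|$, let $Tm:=\int\Phi\,dm$. Thus $\la Tm,h\ra_\h=\int h\,dm$. Let $\V$ be the range of $T$, with norm $\|f\|_\V:=\inf\{\|m\|:Tm=f\}$, and put
\[
K(t,f):=\inf_m\big(\|f-Tm\|_\h+t\|m\|\big).
\]
The real interpolation space $(\h,\V)_{2r,v}$ is normed by the $\ell^v$ norm of $(4^{rj}K(2^{-j},f))_{j\ge0}$.

(2) Unconditional expansions: Let $[f]_r$ be the infimum of all $A$ for which there are signed measures $m_j$ with $f=\sum_{j\ge0}Tm_j$ in $\h$ and
\begin{equation}\label{eq:pm}
\Big\|\sum_{j\le J}\eps_j4^{rj}\,Tm_j\Big\|_\h\le A,\qquad
\Big\|\sum_{j\le J}\eps_j4^{(r-\frac12)j}\,m_j\Big\|\le A
\end{equation}
for all $J$ and all signs $\eps_j=\pm1$.

(3) Positive universal kernels: Some results use the following assumption, which holds for Gaussian and Mat\'ern kernels on a cube.

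\noindent{\bf (PU)}: $\X$ is a compact metric space without isolated points, $k$ is continuous, $k\ge k_0>0$, and $T$ is injective.

(4) Sobolev kernel: Let $\X=\TT^d$, $s>d/2$ and $\Lambda=(1-\Delta)^{1/2}$. Let $G$ be the convolution kernel of $\Lambda^{-2s}$, and $k(x,y)=G(x-y)/G(0)$. This periodized Mat\'ern kernel satisfies {\bf (PU)}, with $\h=H^s$ and $T=G(0)^{-1}\Lambda^{-2s}$. With smooth Littlewood--Paley blocks $(\Delta_l)_{l\ge0}$, the Besov and Triebel--Lizorkin norms are
\[
\|f\|_{B^a_{p,v}}=\big\|\big(2^{la}\|\Delta_lf\|_{p}\big)_l\big\|_{\ell^v},\qquad
\|f\|_{F^a_{p,v}}=\big\|\,\|(2^{la}\Delta_lf)_l\|_{\ell^v}\big\|_{p} ,
\]
where $1\le p,v\le\infty$, and $p<\infty$ in the second case. For $1<p<\infty$, the Sobolev space $H^a_p=\Lambda^{-a}L^p$ equals $F^a_{p,2}$.

\section{Main results}

We first record why we take the union over marginals rather than the intersection.

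\begin{prop}\label{prop:all}
Assume {\bf (PU)}. For every $f\in\h\setminus\{0\}$ there is a marginal of full support for which $f$ satisfies no source condition of any order $r>0$.
\end{prop}

\begin{theo}[Arbitrary kernels]\label{th:general}
Let $0<r\le1/2$. Then $(\U_r,|\cdot|_r)$ is a Banach space, and for every $f\in\h$,
\begin{equation}\label{eq:main}
\tfrac12[f]_r\le|f|_r\le3[f]_r .
\end{equation}
If $r<1/2$, then with embedding constants depending only on $r$,
\begin{equation}\label{eq:real}
(\h,\V)_{2r,q}\subset\U_r\subset(\h,\V)_{2r,2}.
\end{equation}
Each of these inclusions is an equality for some kernel for which the other is strict.
\end{theo}

In particular, for $r_0\le1/2$, a function lies in $\U_r$ for all $r<r_0$ if and only if $K(t,f)=O(t^{2r})$ as $t\to0$ for all $r<r_0$.

\begin{theo}[Sobolev kernels]\label{th:sobolev}
Consider the Sobolev kernel. Let $0<r<1/2$ and $\alpha=s(1+2r)$.
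\begin{enumerate}
\item There are continuous embeddings $H^\alpha_q\subset\U_r\subset B^\alpha_{q,2}$.
\item If $\nu$ has a density $w$, every $f\in\Omega(\nu,r,R)$ satisfies
\[
\|f\|_{H^\alpha_q}\le C_{r,s,d}\,R\Big(1+\int w\log w\Big)^r .
\]
In contrast, there is a self-similar marginal $\nu$ with $\Omega(\nu,r,1)\not\subset F^\alpha_{q,\infty}$.
\item $\U_r$ is not a Besov or Triebel--Lizorkin space. In particular, both embeddings in (1) are strict.
\end{enumerate}
\end{theo}

\begin{theo}[Orders above one half]\label{th:above}
Assume {\bf (PU)} and let $r>1/2$.
\begin{enumerate}
\item Every nonzero $f\in\V$ is a difference $f_+-f_-$, where $f_\pm$ is an eigenfunction of some $B_{\nu_\pm}$ with eigenvalue at least $k_0$. Consequently $\U_r-\U_r=\V$.
\item Let $f=Tm\neq0$ and $y=dm/d|m|\in\{\pm1\}$. If $r\le1$, then for all $t>0$,
\begin{equation}\label{eq:hinge}
\inf_{\|h\|_\h\le t}\int(1-yh)_+\,d|m|\le|f|_r\,t^{1-2r}.
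\end{equation}
At $r=1$ there is the exact formula
\begin{equation}\label{eq:dwd}
|f|_1=\inf\Big\{\int\frac{d|m|}{yh}:\ \|h\|_\h\le1,\ \ yh>0\ \ |m|\text{-a.e.}\Big\}.
\end{equation}
\item Some $f\in\V$ belongs to no $\U_{r'}$ with $r'>1/2$. Hence $\U_r$ is not a vector space.
\end{enumerate}
\end{theo}

Finally, we consider learning over the union. The target is regular relative to an unknown population $\nu$, on which the error will be measured. The statistician chooses a design $x_1,\dots,x_n$ in advance, possibly at random, and observes $Y_i=f(x_i)+\sigma\zeta_i$ with independent standard Gaussian $\zeta_i$. Let
\[
\mathcal R_n:=\inf_{\text{design},\,\hat f}\ \sup_\nu\ \sup_{f\in\Omega(\nu,r,R)}\EE\|\hat f-f\|^2_{L^2(\nu)} .
\]
The role of the eigenvalues is now played by the squared Kolmogorov widths
\[
w_N:=\inf_{\dim E\le N}\ \sup_{x}\ \mathrm{dist}(\Phi(x),E)^2 .
\]

\begin{theo}[Minimax rate over the union]\label{th:rate}
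Let $r>0$ and $\bar r=\min(r,1/2)$. For every kernel and every integer $1\le N\le n/4$,
\begin{equation}\label{eq:upper}
\mathcal R_n\le25R^2w_N^{2\bar r+1}+5\sigma^2N/n .
\end{equation}
For the Sobolev kernel, with $b=2s/d$ and $n\ge n_0$,
\begin{equation}\label{eq:rate}
\mathcal R_n\asymp R^2\Big(\frac{\sigma^2}{R^2n}\Big)^{\frac{2\bar r+1}{2\bar r+1+1/(b-1)}} .
\end{equation}
This rate is attained by kernel ridge regression on a deterministic design.
\end{theo}

{\bf Remark:} The constants in \eqref{eq:rate} depend only on $r,s,d$. The threshold $n_0$ may also depend on $R/\sigma$.

\section{Discussion}

{\bf What a marginal can gain}. Let $f$ be smooth on $\TT^d$ except for a cusp $|x|^\gamma$, where $s-d/2<\gamma<2s-d$ and $\gamma$ is not an even integer. Such a function lies in $H^a_p$, or in $B^a_{p,2}$, exactly when $a<\gamma+d/p$. It therefore satisfies a source condition for the uniform marginal exactly when $r<(\gamma-s+d/2)/(2s)$. By Theorem~\ref{th:sobolev}, it satisfies one for some marginal exactly when $r<(\gamma-s+d/2)/(2s-d)$. The gain is a factor $b/(b-1)$, so it is largest for rough kernels.

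{\bf Smoothness and signs}. Under {\bf (PU)}, a vector space that contains all source classes of one order $r>1/2$ already contains those of order $1/2$. In this sense a large exponent carries no additional smoothness until the marginal is specified. What it does carry is information on a classification problem, with inputs distributed as $|m|$ and labels $y$. The left side of \eqref{eq:hinge} is the approximation error of a support vector machine for this problem, and \eqref{eq:dwd} is the criterion of distance-weighted discrimination \cite{MTA}.

{\bf Limitations}. For $r>1/2$ we determine the span of $\U_r$ and the Sobolev minimax rate, but we have an exact membership criterion only at $r=1$. We do not claim that \eqref{eq:upper} is sharp for every kernel.

\section{Proofs}

Constants in $C$, $\lesssim$ and $\asymp$ depend only on $r$ and, for the Sobolev kernel, on $s$ and $d$. We write $\Pi_j$, $j\ge0$, for the spectral projection of $B_\nu$ onto $(4^{-j-1},4^{-j}]$.

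\subsection{Preliminaries}

We use two classical results.

\emph{Operator inequalities} \cite{HP}. For $0<\theta\le1$, the map $A\mapsto A^\theta$ is monotone and concave on bounded positive operators, and $S^*A^\theta S\le(S^*AS)^\theta$ for every contraction $S$.

\emph{Grothendieck's theorem} \cite[Sections 2 and 5]{Pis}. Let $Z,Z'$ be compact and let $\varphi$ be a bounded real bilinear form on $C(Z)\times C(Z')$. There are probability measures $p,\nu$ such that $|\varphi(a,\phi)|\le2\|\varphi\|\,\|a\|_{L^2(p)}\|\phi\|_{L^2(\nu)}$. For a bounded operator $U$ from $C(Z)$ to a Hilbert space, there is a probability measure $p'$ such that $\|Ua\|\le2\|U\|\,\|a\|_{L^2(p')}$.

\begin{lem}\label{lem:basic}
Let $0<r\le1/2$.
\begin{enumerate}
\item $f\in\Omega(\nu,r,R)$ if and only if $|\la f,h\ra_\h|\le R\|B_\nu^rh\|_\h$ for all $h\in\h$.
\item If $f=T(g\nu)$ with $g\in L^2(\nu)$, then $f\in\Omega\big(\nu,r,\|f\|_\h^{1-2r}\|g\|_{L^2(\nu)}^{2r}\big)$.
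\item Every $f\in\Omega(\nu,r,R)$ is a sum of orthogonal terms $f_j=T(g_j\nu)$, $j\ge0$, where the $g_j$ are orthogonal in $L^2(\nu)$ and
\[
\|f_j\|_\h\le4^{-rj}c_j,\qquad\|g_j\|_{L^2(\nu)}\le2\cdot4^{(\frac12-r)j}c_j,\qquad\sum_jc_j^2\le R^2 .
\]
\item Let $r<1/2$ and $\chi(x)=\min(x^r,x^{r-1/2})$. If $0<\lam_{j+1}\le\lam_j/2$, the matrix $(\chi(4^i\lam_j))_{i\in\mathbb Z,\,j\ge0}$ has norm at most $C$ on $\ell^2$.
\end{enumerate}
\end{lem}

\begin{proof}
In (1), necessity is the Cauchy--Schwarz inequality. For sufficiency, apply the Riesz theorem to the functional $B_\nu^rh\mapsto\la f,h\ra_\h$. Since $\|B_\nu^{1/2}h\|_\h=\|h\|_{L^2(\nu)}$, point (2) for $r=1/2$ follows from (1). H\"older's inequality in the eigenbasis gives the other $r$. For (3), write $f=B_\nu^rh$ and take $f_j=\Pi_jf$, $g_j=B_\nu^{r-1}\Pi_jh$ and $c_j=\|\Pi_jh\|_\h$. In (4), all row and column sums are bounded by geometric series, so the Schur test applies.
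\end{proof}

For $r\ge1/2$ we need one more representation. Let $(\mu_i,e_i)$ be the eigenpairs of $B_\nu$ with $\mu_i>0$. The functions $\mu_i^{-1/2}e_i$ are orthonormal in $L^2(\nu)$, so
\begin{equation}\label{eq:density}
B_\nu^rh=T(g\nu),\qquad g=\sum_i\mu_i^{r-1}\la h,e_i\ra_\h\,e_i,\qquad\|g\|_{L^2(\nu)}\le\|h\|_\h .
\end{equation}
Together with point (2) for $\nu=|m|/\|m\|$, this gives the known identity $|f|_{1/2}=\|f\|_\V$.

\begin{proof}[Proof of Proposition~\ref{prop:all}]
The space $\X$ contains two disjoint countable dense sets. Since $T$ is injective, $f$ cannot be a finite kernel expansion over both. So there is a dense sequence $(x_i)$ such that the distance $\delta_N$ from $f$ to $\mathrm{span}\{\Phi(x_i):i\le N\}$ is positive for every $N$. Choose $\nu=\sum_ip_i\delta_{x_i}$ with $p_i>0$ and $\sum_{i>N}p_i=e^{-N/\delta_N}$.

Let $h_N$ be a unit vector orthogonal to that span with $\la f,h_N\ra_\h=\delta_N$. If $f\in\Omega(\nu,r,R)$, where we may assume $r\le1/2$, then
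\[
\delta_N\le R\|B_\nu^rh_N\|_\h\le R\|h_N\|_{L^2(\nu)}^{2r}\le Re^{-rN/\delta_N}\le\frac{R\,\delta_N}{rN}.
\]
This is false for large $N$.
\end{proof}

\subsection{Proof of the general description}

We prove Theorem~\ref{th:general} in four steps.

\emph{Step 1: Banach space.} Let $f_i\in\Omega(\nu_i,r,R_i)$ with $R=\sum_iR_i<\infty$. Put $p_i=R_i/R$ and $\nu=\sum_ip_i\nu_i$. By the Cauchy--Schwarz inequality and operator concavity,
\[
\sum_i|\la f_i,h\ra_\h|\le R\Big(\sum_ip_i\la B_{\nu_i}^{2r}h,h\ra_\h\Big)^{1/2}\le R\|B_\nu^rh\|_\h .
\]
Hence $\sum_if_i\in\Omega(\nu,r,R)$. So $|\cdot|_r$ is countably subadditive. It is also homogeneous and dominates $\|\cdot\|_\h$, and is therefore a complete norm.

\emph{Step 2: proof of \eqref{eq:main}.} Let $f\in\Omega(\nu,r,R)$ and take $m_j=g_j\nu$ from Lemma~\ref{lem:basic}(3). Orthogonality and the bound $\|g\nu\|\le\|g\|_{L^2(\nu)}$ give \eqref{eq:pm} with $A=2R$.

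Conversely, assume \eqref{eq:pm}. Put $\rho_j=4^{(r-1/2)j}m_j$ and $u_j=4^{rj}Tm_j=2^jT\rho_j$. Being standard Borel, $\X$ carries a compact metrizable topology that generates its $\sigma$-field; $k$ need not be continuous for it. By convexity, the form $(a,\phi)\mapsto\sum_{j\le J}a_j\int\phi\,d\rho_j$ and the operator $a\mapsto\sum_{j\le J}a_ju_j$ have norm at most $A$ for the supremum norms.

Apply Grothendieck's theorem with $Z=\{0,\dots,J\}$ and $Z'=\X$. Let $J\to\infty$ along a subsequence on which the weights $p,p'$ converge pointwise and the measures on $\X$ converge weakly. Adding the two limiting weights, we obtain numbers $\pi_j\ge0$ with $\sum_j\pi_j\le2$, and a marginal $\nu$, such that for finitely supported $a$,
\begin{gather*}
\Big\|\sum_ja_ju_j\Big\|_\h\le2A\Big(\sum_j\pi_ja_j^2\Big)^{1/2},\\
\Big|\sum_ja_j\int\phi\,d\rho_j\Big|\le2A\Big(\sum_j\pi_ja_j^2\Big)^{1/2}\|\phi\|_{L^2(\nu)} .
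\end{gather*}
The second bound extends from continuous to bounded measurable $\phi$, by density in $L^2(\nu+\sum_{a_j\ne0}|\rho_j|)$. In particular it holds for $\phi\in\h$. Indices with $\pi_j=0$ have $u_j=0$ and can be discarded.

Define $Sh=(2A)^{-1}\big(\pi_j^{-1/2}\la u_j,h\ra_\h\big)_j$ and $D=\mathrm{diag}(4^{-j})$. The two bounds say that $S:\h\to\ell^2$ is a contraction and that $S^*DS\le B_\nu$. The operator inequalities give $S^*D^{2r}S\le B_\nu^{2r}$. Since $f=\sum_j4^{-rj}u_j$,
\[
|\la f,h\ra_\h|=2A\,|\la\sqrt\pi,D^rSh\ra_{\ell^2}|\le2\sqrt2\,A\,\|B_\nu^rh\|_\h .
\]
By Lemma~\ref{lem:basic}(1), $f\in\Omega(\nu,r,3A)$.

\emph{Step 3: proof of \eqref{eq:real}.} For $f\in\Omega(\nu,r,R)$, Lemma~\ref{lem:basic}(3) gives
\[
4^{ri}K(2^{-i},f)\le4^{ri}\sum_j\min\big(\|f_j\|_\h,\,2^{-i}\|g_j\nu\|\big)\le2\sum_j\chi(4^{i-j})c_j .
\]
Point (4) of the lemma yields the second inclusion.

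For the first, let $a_j=4^{rj}K(2^{-j},f)>0$ and normalize so that $\sum_ja_j^q=1$. Choose measures $m'_j$ attaining $K(2^{-j},f)$ within a factor $2$. We may take $m_0'=0$, since $K(1,f)=\|f\|_\h$. Then $m_j=m'_{j+1}-m'_j$ satisfies
\[
f=\sum_jTm_j,\qquad\|Tm_j\|_\h\lesssim4^{-rj}a_j,\qquad\|m_j\|\lesssim4^{(\frac12-r)j}a_j .
\]
Take a marginal $\nu\ge\sum_{m_j\neq0}a_j^q|m_j|/\|m_j\|$. Then $\|dm_j/d\nu\|_{L^2(\nu)}\le a_j^{-q/2}\|m_j\|$, and $f$ is orthogonal to $\ker B_\nu$. With $\lam_j=4^{-j}a_j^q$, the bounds become
\[
\|Tm_j\|_\h\lesssim\lam_j^ra_j^{q/2},\qquad\|B_\nu^{-1/2}Tm_j\|_\h\lesssim\lam_j^{r-1/2}a_j^{q/2}.
\]
Hence $4^{ri}\|\Pi_if\|_\h\lesssim\sum_j\chi(4^i\lam_j)a_j^{q/2}$. Monotonicity of $K$ gives $a_{j+1}\le4^ra_j$, so $\lam_{j+1}\le2^{-q}\lam_j\le\lam_j/2$. Lemma~\ref{lem:basic}(4) now shows that $f\in\Omega(\nu,r,C)$.

\emph{Step 4: both ends occur.} Let $(e_j)_{j\ge1}$ be orthonormal, and describe $f=\sum_jz_je_j$ by its coefficients.

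First take $\X=\mathbb N$ and $\Phi(j)=2^{-j}e_j$. Then $\|f\|_\V=\|(2^jz_j)\|_{\ell^1}$ and $B_\nu=\mathrm{diag}(4^{-j}\nu\{j\})$. Optimizing over $\nu$ by H\"older's inequality gives $|f|_r=\|(4^{rj}z_j)\|_{\ell^q}$.

Next take $\X=\{\pm1\}^{\mathbb N}$ and $\Phi(x)=\sum_j2^{-j}x_je_j$. Product measures show that $\|f\|_\V=\|(2^jz_j)\|_{\ell^\infty}$. The uniform marginal gives $|f|_r\le\|(4^{rj}z_j)\|_{\ell^2}$.

In both examples the norm of $(\h,\V)_{2r,v}$ is equivalent to $\|(4^{rj}z_j)\|_{\ell^v}$, by \cite[Theorem 5.6.1]{BL}. \qed

\subsection{Proof of the Sobolev description}\label{sec:sobolev}

We use the following standard facts \cite{FJ,ST,Tri}. Let $(\psi_Q)$ be an orthonormal basis of sufficiently smooth periodized Daubechies wavelets. It is indexed by dyadic cubes $Q$ of side $\ell_Q$, with the type index suppressed, and $\psi_Q$ is supported in a fixed dilate of $Q$.

\begin{itemize}
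\item[(F1)] Replacing $\Delta_lf$ by $\sum_{\ell_Q=2^{-l}}|\la f,\psi_Q\ra_{L^2}|\,|Q|^{-1/2}\one_Q$ gives equivalent norms on $B^a_{p,v}$ and $F^a_{p,v}$.
\item[(F2)] Let $a>0$, $1\le p<\infty$ and $\phi\in C_c^\infty$, and let $x_Q$ be the lower corner of $Q$. Then
\[
\Big\|\sum_Qc_Q\,\phi\Big(\frac{\cdot-x_Q}{\ell_Q}\Big)\Big\|_{F^a_{p,1}}\le C_{a,p,\phi}\Big\|\sum_Q|c_Q|\,\ell_Q^{-a}\one_Q\Big\|_p .
\]
\item[(F3)] If $1/p+1/q=1$, then $|\la f,h\ra_\h|\lesssim\|f\|_{F^\alpha_{q,\infty}}\|h\|_{F^{2s-\alpha}_{p,1}}$.
\end{itemize}
From now on, $\phi$ is a fixed smooth function equal to $1$ on $\{|x|\le1/8\}$ and supported in $\{|x|<1/2\}$.

The key estimate is a weighted inequality valid for every marginal. Let $|x|$ be the distance to $0$ in $\TT^d$, and put
\[
\varrho_l(x)=1+2^l|x|,\qquad v_l(x)=2^{ld}\int\varrho_l(x-y)^{-d-1}\,d\nu(y).
\]
Thus $v_l$ is the density of $\nu$ seen at scale $2^{-l}$, and $\int v_l\lesssim1$.

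\begin{prop}\label{prop:weighted}
For $0<r<1/2$, every marginal $\nu$ and every $f\in\Omega(\nu,r,R)$,
\[
\sum_{l\ge0}4^{l\alpha}\int|\Delta_lf|^2\,v_l^{-2r}\,dx\lesssim R^2 .
\]
\end{prop}

\begin{proof}
Put $\omega_l=4^{-ls}v_l$. From the definition,
\begin{equation}\label{eq:omega}
\omega_{l+1}\le2^{d-2s}\omega_l,\qquad\omega_l(x)\le\varrho_l(x-y)^{d+1}\omega_l(y).
\end{equation}
The map $Wf=(2^{ls}\Delta_lf)_l$ is bounded from $\h$ to $L^2(\TT^d\times\mathbb N_0)$. The operator $4^{ls}\Delta_lT$ is a smooth Fourier multiplier at frequency $2^l$, so its convolution kernel is bounded by $C2^{ld}\varrho_l^{-3(d+1)/2}$. By the Cauchy--Schwarz inequality,
\[
|2^{ls}\Delta_lT(g\nu)(x)|^2\lesssim\omega_l(x)\int2^{ld}\varrho_l(x-y)^{-2d-2}g(y)^2\,d\nu(y).
\]
If $\omega_l(x)\le\lam$, the second part of \eqref{eq:omega} gives
\[
\omega_l(x)=\min\Big(\omega_l(x),\frac{\lam^2}{\omega_l(x)}\Big)\le\varrho_l(x-y)^{d+1}\min\Big(\omega_l(y),\frac{\lam^2}{\omega_l(y)}\Big).
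\]
By the first part of \eqref{eq:omega} and $2s>d$, the sum over $l$ of the last minimum is at most $C\lam$. Integrating in $x$ and summing in $l$, we obtain
\begin{equation}\label{eq:weak}
\big\|\one_{\{\omega\le\lam\}}WT(g\nu)\big\|_2^2\lesssim\lam\|g\|_{L^2(\nu)}^2 .
\end{equation}

For $i\in\mathbb Z$, let $E_i=\{(x,l):4^{-i-1}<\omega_l(x)\le4^{-i}\}$. Decompose $f$ as in Lemma~\ref{lem:basic}(3). Applying to each term the better of \eqref{eq:weak} and the boundedness of $W$ gives
\[
4^{ri}\|\one_{E_i}Wf\|_2\lesssim\sum_j\chi(4^{i-j})c_j .
\]
By Lemma~\ref{lem:basic}(4), $\|\omega^{-r}Wf\|_2\lesssim R$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sobolev}]
\emph{Step 1: necessary regularity.} Let $f\in\Omega(\nu,r,R)$. Since $1/q=1/2+r$, H\"older's inequality gives $\|\Delta_lf\|_q\le\|v_l^{-r}\Delta_lf\|_2\|v_l\|_1^r$. Proposition~\ref{prop:weighted} then yields $\|f\|_{B^\alpha_{q,2}}\lesssim R$.

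Moreover, $\sup_lv_l\lesssim M\nu$, where $M$ is the Hardy--Littlewood maximal operator. Hence
\[
\Big(\sum_l4^{l\alpha}|\Delta_lf|^2\Big)^{1/2}\le F\cdot(M\nu)^r\qquad\text{with }\|F\|_2\lesssim R .
\]
The classical bound $\|Mw\|_1\lesssim1+\int w\log w$ gives the inequality in (2). For arbitrary $\nu$, the weak type $(1,1)$ inequality bounds $\int(M\nu)^\theta$ uniformly in $\nu$, for each $0<\theta<1$. By H\"older's inequality,
\begin{equation}\label{eq:belowq}
\U_r\subset H^\alpha_p\quad\text{continuously, for }1<p<q .
\end{equation}

\emph{Step 2: sufficient regularity.} Let $f\in H^\alpha_q$, which is contained in $\h$ by the Sobolev embedding. Expand $G(0)\Lambda^{2s}f=\sum_Qc_Q\psi_Q$ in $H^{-s}$, and put
\[
a_Q=\ell_Q^{s(1-2r)}c_Q,\qquad\Sigma=\Big(\sum_Qa_Q^2|Q|^{-1}\one_Q\Big)^{1/2}.
\]
By (F1), $\|\Sigma\|_q\asymp\|f\|_{H^\alpha_q}$. Normalize so that $\|\Sigma\|_q=1$.

Assign $Q$ to the family $\mathcal Q_i$ if $i\ge0$ is the smallest integer with $|Q\cap\{\Sigma>2^i\}|\le|Q|/2$. Let $O_i$ be the union of the cubes in $\mathcal Q_i$. Considering its maximal cubes shows that $|O_i|\le2|\{\Sigma>2^{i-1}\}|$ for $i\ge1$. Therefore
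\begin{equation}\label{eq:stop}
\sum_i2^{iq}|O_i|\lesssim1,\qquad
\sum_{Q\in\mathcal Q_i}a_Q^2\le2\int_{O_i\cap\{\Sigma\le2^i\}}\Sigma^2\le2\cdot4^i|O_i| .
\end{equation}

For $Q\in\mathcal Q_i$, put $\lam_Q=2^{iq}\ell_Q^{2s}$. The first bound in \eqref{eq:stop} gives $\lam_Q\lesssim\ell_Q^{2s-d}$. So we can choose integers $j(Q)\ge0$ with $4^{-j(Q)}\asymp\lam_Q$, and each value is taken finitely often. Let $m_j$ have density $\sum_{j(Q)=j}c_Q\psi_Q$. Then $f=\sum_jTm_j$, and it remains to check \eqref{eq:pm}.

By (F1) for $H^{-s}$, the square of the first norm in \eqref{eq:pm} is at most a constant times
\[
\sum_Q\lam_Q^{-2r}\ell_Q^{2s}c_Q^2=\sum_i2^{-2rqi}\sum_{Q\in\mathcal Q_i}a_Q^2\lesssim\sum_i2^{iq}|O_i|\lesssim1 .
\]
The wavelets of $\mathcal Q_i$ are orthonormal and supported in a common set of measure at most $C|O_i|$. By the Cauchy--Schwarz inequality, the second norm is at most a constant times
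\[
\sum_i|O_i|^{1/2}\Big(\sum_{Q\in\mathcal Q_i}\lam_Q^{1-2r}c_Q^2\Big)^{1/2}
\lesssim\sum_i2^{iq(\frac12-r)+i}|O_i|=\sum_i2^{iq}|O_i|\lesssim1 .
\]
Theorem~\ref{th:general} gives $|f|_r\lesssim1$. This completes the proof of (1).

\emph{Step 3: a self-similar marginal.} Fix an integer $D>s$ and a power of two $\beta\ge8(D+1)$, and put $\ell_i=\beta^{-i}$. Let $\nu$ be the law of $(\sum_{i\ge1}\xi_i\ell_i,0,\dots,0)$, where the digits $\xi_i$ are independent and uniform on $\{0,\dots,D\}$. The terms after the $i$-th sum to at most $\ell_i/8$, so the digits are functions of the point.

Let $Z_i$ be the set of the $n_i=(D+1)^{i-1}$ points obtained by keeping only the first $i-1$ terms. The balls of radius $(D+1)\ell_i$ centred in $Z_i$ are disjoint, and each has mass $1/n_i$. Put $g_i=(-1)^{\xi_i}\binom{D}{\xi_i}$. On each ball, $g_i\nu$ annihilates polynomials of degree less than $D$, because averaging over $\xi_i$ produces a $D$-th difference.

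On each such ball $V$, the Sobolev embedding and the Bramble--Hilbert lemma \cite{DS} approximate $h\in\h$ uniformly by such a polynomial, with error at most $C\ell_i^{s-d/2}|h|_{W^{s,2}(V)}$. The squares of these seminorms sum to at most $C\|h\|_\h^2$. Therefore
\[
\|T(g_i\nu)\|_\h^2\lesssim\lam_i:=\ell_i^{2s-d}/n_i .
\]
By Lemma~\ref{lem:basic}(2), $f_i:=\lam_i^{r-1/2}T(g_i\nu)$ lies in $\Omega(\nu,r,C)$. Define
\[
h_i=\lam_i^{1/2-r}\sum_{z\in Z_i}\phi\Big(\frac{\cdot-z}{\ell_i}\Big).
\]
On the support of $\nu$ we have $h_i=\lam_i^{1/2-r}\one_{\{\xi_i=0\}}$, so $\la f_i,h_i\ra_\h=1/(D+1)$.

Let $1/p=1/2-r$, so that $2s-\alpha=2s/p$. Let $E_i$ be the union of the dyadic cubes of side $\ell_i$ with lower corner in $Z_i$. The volumes $|E_i|=n_i\ell_i^d$ decrease geometrically. By (F2), for all signs,
\[
\Big\|\sum_{i\le L}\eps_ih_i\Big\|_{F^{2s-\alpha}_{p,1}}
\lesssim\Big\|\sum_{i\le L}|E_i|^{-1/p}\one_{E_i}\Big\|_p
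\lesssim\Big\|\max_{i\le L}|E_i|^{-1/p}\one_{E_i}\Big\|_p\le L^{1/p}.
\]
Suppose that $\Omega(\nu,r,1)\subset F^\alpha_{q,\infty}$. By the closed graph theorem, $B_\nu^r:\h\to F^\alpha_{q,\infty}$ is bounded. For independent random signs, (F3) then gives
\[
\frac{L}{D+1}=\EE\Big\la\sum_{i\le L}\eps_if_i,\sum_{i\le L}\eps_ih_i\Big\ra_\h
\lesssim L^{1/p}\,\EE\Big\|\sum_{i\le L}\eps_iB_\nu^{-r}f_i\Big\|_\h\lesssim L^{1-r}.
\]
This is false for large $L$, which completes the proof of (2).

\emph{Step 4: proof of (3).} Suppose that $\U_r$ equals $B^a_{p,v}$ or $F^a_{p,v}$. The norms are then equivalent, by the closed graph theorem. Testing the embeddings in (1) on one wavelet, and on the sum of all wavelets of one level, gives $a=\alpha$ and $p=q$. Step 3 excludes $F^\alpha_{q,v}$. Testing on functions whose coefficients are constant on each level shows that the only remaining candidate is $B^\alpha_{q,2}$.

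Let $L$ be a power of two, and cut $\TT^d$ into slabs $I_1,\dots,I_L$ of width $1/L$. Using one wavelet per cube, put
\[
f=\sum_{i=1}^L\ \sum_{Q\subset I_i,\ \ell_Q=2^{-L-i}}\ell_Q^\alpha|Q|^{1/2}\psi_Q .
\]
By (F1), $\|f\|_{B^\alpha_{q,2}}\asymp L^{-r}$, while $\|f\|_{H^\alpha_p}\asymp1$ for $p=(1+q)/2$. By \eqref{eq:belowq}, $|f|_r\gtrsim1$. Letting $L\to\infty$ excludes $B^\alpha_{q,2}$.
\end{proof}

\subsection{Proof for orders above one half}

\begin{proof}[Proof of Theorem~\ref{th:above}]
(1) Let $m\ne0$ be a positive measure and $f=Tm$. Then $k_0\|m\|\le f\le\|m\|$ pointwise, so $z=\int dm/f$ lies in $[1,1/k_0]$. The marginal $\nu=m/(zf)$ satisfies $B_\nu f=T(f\nu)=f/z$. In particular,
\begin{equation}\label{eq:eigen}
Tm\in\Omega(\nu,r,k_0^{-r}\|m\|)\ \text{ for all }r>0,\qquad\nu\ge k_0\,m/\|m\| .
\end{equation}
For signed $m\ne0$, apply this to the positive measures $|m|\pm m/2$. This gives the decomposition, and $\V\subset\U_r-\U_r$. The reverse inclusion follows from \eqref{eq:density}.

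(2) Let $f\in\Omega(\nu,r,R)$ and take $g$ from \eqref{eq:density}. Since $T$ is injective, $m=g\nu$. Let $u$ be the part of the series for $g$ with $\mu_i\ge t^{-2}$, and put $\tau=Rt^{1-2r}$. Then $\|u\|_\h\le\tau t$ and $\|g-u\|_{L^2(\nu)}\le\tau$. Pointwise,
\[
\Big(1-\frac{yu}{\tau}\Big)_+|g|\le\frac{(\tau+|g-u|-|g|)_+\,|g|}{\tau}\le\frac{(\tau+|g-u|)^2}{4\tau}.
\]
The $\nu$-integral of the right side is at most $\tau$. Taking $h=u/\tau$ proves \eqref{eq:hinge}.

If $f=RB_\nu h$ with $\|h\|_\h\le1$, then $m=Rh\nu$. So $h$ is admissible in \eqref{eq:dwd}, with integral at most $R$. Conversely, let $h$ be admissible with finite integral $z$. Then $\nu=|m|/(zyh)$ is a marginal and $f=B_\nu(zh)$. This proves \eqref{eq:dwd}.

(3) Choose distinct points $x_1,x_1',x_2,x_2',\dots$ with $\|\Phi(x_i)-\Phi(x_i')\|_\h\le2^{-i^2}$, and let $m=\sum_i2^{-i}(\delta_{x_i}-\delta_{x_i'})$. If $\|h\|_\h\le2^{i^2}$, then $h(x_i)-h(x_i')\le1$. So the left side of \eqref{eq:hinge} is at least $2^{-i}$ at $t=2^{i^2}$. This forces $|Tm|_{r'}=\infty$ for $1/2<r'\le1$, and hence for all $r'>1/2$. By (1), $\U_r$ is not closed under differences.
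\end{proof}

\subsection{Proof of the minimax rate}\label{sec:rate}

\begin{proof}[Proof of Theorem~\ref{th:rate}, upper bound]
Since the classes decrease in $r$, we may assume $r\le1/2$. Fix $t>w_N$ and put $\lam=t/N$. Let $B_\x$ denote the empirical covariance operator of $\x\in\X^n$. Choose $\x$ so that $\det(I+B_\x/\lam)$ is within a factor $1+N/(2n)$ of its supremum, which is finite.

Put $A=n(B_\x+\lam)$ and $\eta_i=\la\Phi(x_i),A^{-1}\Phi(x_i)\ra_\h$. By Ky Fan's principle, the eigenvalues of $B_\x$ after the $N$-th sum to at most $w_N$. Hence
\[
\sum_i\eta_i=\mathrm{tr}\big((B_\x+\lam)^{-1}B_\x\big)\le N+w_N/\lam\le2N ,
\]
and some $i$ has $\eta_i\le2N/n\le1/2$. For $A'=A-\Phi(x_i)\otimes\Phi(x_i)$, the Sherman--Morrison formula gives
\[
\la\Phi(x_i),A'^{-1}\Phi(x_i)\ra_\h=\frac{\eta_i}{1-\eta_i}\le\frac{4N}n .
\]
Replacing $x_i$ by any $x\in\X$ and comparing determinants, we get
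\[
1+\la\Phi(x),A'^{-1}\Phi(x)\ra_\h\le\Big(1+\frac N{2n}\Big)\Big(1+\frac{4N}n\Big)\le1+\frac{5N}n .
\]
As $A'\le A$, it follows that $\|(B_\x+\lam)^{-1/2}\Phi(x)\|_\h^2\le5N$ for every $x$. Therefore $B_\nu\le5N(B_\x+\lam)$ for every marginal. Operator monotonicity gives $\|(B_\x+\lam)^{-r}B_\nu^r\|\le(5N)^r$.

Let $\hat f=A^{-1}\sum_iY_i\Phi(x_i)$ be the ridge estimator. At any point $x$ its variance is at most $5\sigma^2N/n$. For $f\in\Omega(\nu,r,R)$, its absolute bias is
\[
\lam\,|\la\Phi(x),(B_\x+\lam)^{-1}f\ra_\h|\le\lam\,(5N)^{1/2}\lam^{r-1/2}(5N)^rR=R(5t)^{r+1/2}.
\]
Integrating the mean squared error against $\nu$ and letting $t\downarrow w_N$ proves \eqref{eq:upper}.

For the Sobolev kernel, Fourier truncation gives $w_N\lesssim N^{1-b}$. The choice
\[
N\asymp(R^2n/\sigma^2)^{1/(1+(b-1)(2r+1))}
\]
is admissible for large $n$ and gives the upper bound in \eqref{eq:rate}.
\end{proof}

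\begin{proof}[Proof of Theorem~\ref{th:rate}, lower bound]
Fix a design, and let $\nu_0$ be its expected empirical measure. Let $\ell\le1$ be dyadic and $t=\ell^{2s-d}$. Averaging over $z\in\TT^d$ yields a bump $h=\phi((\cdot-z)/\ell)$ with
\[
\|h\|^2_{L^2(\nu_0)}\lesssim\ell^d=t^{1/(b-1)} .
\]
By scaling, $\|h\|_\h^2\asymp1/t$. Also $h=Tm$ with $\|m\|\lesssim\|h\|_{F^{2s}_{1,1}}\lesssim1/t$, by (F2). For the marginal $\nu=|m|/\|m\|$,
\[
\|h\|_{L^2(\nu)}\ge\frac{\int h\,dm}{\|m\|}=\frac{\|h\|_\h^2}{\|m\|}\gtrsim1 .
\]

We now build two hypotheses, with a small constant $c>0$. If $r\le1/2$, take $f_\pm=\pm cRt^{r+1/2}h$ and $\nu_\pm=\nu$. Then $f_\pm\in\Omega(\nu_\pm,r,R)$ by Lemma~\ref{lem:basic}(2). If $r>1/2$, take $f_\pm=cRt\,T(2|m|\pm m)$. Then \eqref{eq:eigen} provides marginals $\nu_\pm\ge k_0\nu/3$ with $f_\pm\in\Omega(\nu_\pm,r,R)$.

In both cases $f_+-f_-=2cRt^{\bar r+1/2}h$, and the loss under either hypothesis dominates a constant times the squared $L^2(\nu)$ loss. The Kullback--Leibler divergence between the two laws of the data is
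\[
\frac{n}{2\sigma^2}\|f_+-f_-\|^2_{L^2(\nu_0)}\lesssim\frac{R^2n}{\sigma^2}\,t^{2\bar r+1+1/(b-1)} .
\]
For large $n$, choose $\ell$ so that the right side is of order one. The two-point bound \cite[Theorem 2.2]{Tsy} gives $\mathcal R_n\gtrsim R^2t^{2\bar r+1}$, which is the lower bound in \eqref{eq:rate}.
\end{proof}

\end{document}
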